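\documentclass[10pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
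\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Gd}{\mathbb{G}_{\mathrm{div}}}
\newcommand{\Vd}{\mathbb{V}_{\mathrm{div}}}
\newcommand{\Vb}{\mathbb{V}^0(\Gamma)}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\Dom}{\mathrm{D}}
\newcommand{\Lf}{\mathsf{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Rough boundary control of the CHNS equations]{Optimal boundary control for the two-dimensional Cahn-Hilliard-Navier-Stokes equations with rough controls and logarithmic potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Dirichlet boundary control of the velocity in the Cahn--Hilliard--Navier--Stokes system with constant density, viscosity and mobility in a smooth bounded planar domain. The controls belong to $L^q(0,T;L^2)$ with $q>4$. They need no derivatives, smallness or compatibility condition, and they may produce suction and blowing with zero net flux. The potential is either a regular $C^4$ potential under standard growth conditions or the logarithmic potential. The initial concentration lies in $H^2$, satisfies the Neumann condition and, in the logarithmic case, is separated from $\pm1$. We prove that the state system has a unique global solution. In the logarithmic case the concentration stays separated from $\pm1$, although its mass need not be conserved. For a tracking cost whose terminal term measures the Helmholtz projection of the velocity, optimal controls exist in every nonempty bounded closed convex set. The control-to-state operator is continuously Fr\'echet differentiable, and we derive first-order conditions, which under pointwise constraints and a positive control cost reduce to a pointwise projection formula. An example shows that the terminal cost can be undefined for $q=4$.
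\end{abstract}

\maketitle

\section{Introduction}

A flow is most easily influenced through its walls, by moving them or by injecting and withdrawing fluid. For a mixture of two incompressible fluids described by the Cahn--Hilliard--Navier--Stokes (CHNS) system, this leads to a control problem for the Dirichlet value of the velocity. The natural constraints on an actuator are pointwise bounds, and the potential supplied by thermodynamics is logarithmic. The purpose of this paper is to treat both features, for controls that may have a normal component.

Let $T>0$, let $\Omega\subset\R^2$ be a bounded connected open set with $C^\infty$ boundary $\Gamma$ and outer normal $\bn$, and let $\Gamma'\subset\Gamma$ be open and nonempty. Write
\[
Q=\Omega\times(0,T),\qquad \Sigma=\Gamma\times(0,T),\qquad \Sigma'=\Gamma'\times(0,T).
\]
The velocity $\bu$, the pressure $\pi$, the concentration $\varphi$ and the chemical potential $\mu$ obey
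\begin{equation}\label{state}
\left\{
\begin{aligned}
\varphi_t+\bu\cdot\nabla\varphi=\Delta\mu,\qquad \mu&=-\Delta\varphi+F'(\varphi)&&\text{in }Q,\\
\bu_t-\nu\Delta\bu+(\bu\cdot\nabla)\bu+\nabla\pi=\mu\nabla\varphi,\qquad \dv\bu&=0&&\text{in }Q,\\
\partial_\bn\varphi=\partial_\bn\mu=0,\qquad \bu&=M\bh&&\text{on }\Sigma,\\
\PP\bu(0)=\PP\bu_0,\qquad \varphi(0)&=\varphi_0&&\text{in }\Omega.
\end{aligned}
\right.
\end{equation}
Here $\nu>0$ is constant and $\PP$ is the Helmholtz projection. The bounded linear operator $M$ turns the control $\bh$, defined on $\Gamma'$, into a boundary velocity with zero net flux. The free energy is
\[
\mathcal E(\varphi)=\int_\Omega\Big(\frac12|\nabla\varphi|^2+F(\varphi)\Big)\dd x .
\]
We allow regular potentials such as $F(s)=(s^2-1)^2$, and the logarithmic potential
\begin{equation}\label{log}
F(s)=\frac\theta2\big[(1+s)\ln(1+s)+(1-s)\ln(1-s)\big]-\frac\kappa2s^2,\qquad \theta,\kappa>0 .
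\end{equation}

For $\bh=0$, the solvability of \eqref{state} is treated in \cite{Boyer} for regular potentials and in \cite{Abels,GMT} for singular ones. In two dimensions, solutions with the logarithmic potential stay away from the pure phases $\pm1$. For this strict separation property in Cahn--Hilliard and CHNS models, see \cite{MZ,GGM,GMT,HeWu}. Time-dependent boundary velocities were studied by Bag, Biswas and Dharmatti \cite{BBD1}, for regular potentials and tangential data that are differentiable in space and time. For a single fluid, much rougher data can be handled by very weak solutions \cite{FGS,Raymond}.

On the control side, Dirichlet control of the Navier--Stokes equations is studied in \cite{FGH}, and Dirichlet control of parabolic equations in $L^2$ with pointwise constraints in \cite{KV}. Distributed control of CHNS-type systems is considered in \cite{Peralta} and, with singular potentials, in \cite{Zhao,DG}. Boundary control of a time-discrete system is the subject of \cite{HW}. The work closest to ours is that of Bag, Biswas and Dharmatti \cite{BBD2}. For regular potentials they obtained an optimal boundary control, Fr\'echet differentiability of the state, and a variational inequality. Their admissible controls form a bounded set in
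\begin{equation}\label{oldspace}
L^\infty(0,T;\HH^{3/2}(\Gamma'))\cap L^2(0,T;\HH^{5/2}(\Gamma'))\cap H^1(0,T;\HH^{1/2}(\Gamma'))
\end{equation}
and must be compatible with an initial velocity in $\HH^1(\Omega)$. We know of no earlier result on the time-continuous Dirichlet control problem for \eqref{state} that allows either controls without derivatives or the potential \eqref{log}.

There are two main obstacles in the logarithmic case. First, the mean value $\overline\varphi$ satisfies
\[
|\Omega|\,\ddt\overline\varphi=-\int_\Gamma\varphi\,M\bh\cdot\bn .
\]
The usual estimates for $\mu$ require $\overline\varphi$ to stay away from $\pm1$, so one must show that the control cannot flush one phase out of $\Omega$ in finite time. Second, strict separation rests on a bound for $\nabla\mu$ in $L^\infty(0,T;L^2)$. This bound is proved in \cite{AGG} for solenoidal velocities in $L^2(0,T;\HH^1_0)$, but for our controls $\nabla\bu$ is in general not square integrable.

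\medskip
\noindent\textbf{Problem description.} Fix $4<q<\infty$ and put
\[
\cU=L^q(0,T;\LL^2(\Gamma')).
\]
Let $\alpha\ge0$, and let the targets $\bu_Q,\varphi_Q$ on $Q$ and $\bu_\Omega,\varphi_\Omega$ on $\Omega$ be square integrable. The cost is
\begin{equation}\label{cost}
\begin{aligned}
\mathcal J(\bu,\varphi,\bh)={}&\frac12\int_0^T\big(\|\bu-\bu_Q\|^2+\|\varphi-\varphi_Q\|^2\big)\dd t
+\frac12\|\PP\bu(T)-\PP\bu_\Omega\|^2\\
&+\frac12\|\varphi(T)-\varphi_\Omega\|^2+\frac\alpha2\int_{\Sigma'}|\bh|^2 ,
\end{aligned}
\end{equation}
where $\|\cdot\|$ is the norm of $L^2(\Omega)$. For a nonempty, bounded, closed and convex set $\Uad\subset\cU$ we study
\[
(\mathbf{OCP})\qquad \text{minimize }\mathcal J(\bu,\varphi,\bh)\ \text{ subject to \eqref{state} and }\bh\in\Uad .
\]
The projection $\PP$ appears at $t=0$ and $t=T$ because $(\Id-\PP)\bu(t)$ is determined by $M\bh(t)\cdot\bn$, which has no value at a single instant. Remark \ref{rem:old} shows how to recover the cost of \cite{BBD2} for smoother controls.

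Suppose that $F$ is a regular $C^4$ potential as in Assumption \ref{ass}, or is given by \eqref{log}. Let $\bu_0\in\LL^2(\Omega)$ and $\varphi_0\in H^2(\Omega)$ with $\partial_\bn\varphi_0=0$, and let $\max|\varphi_0|<1$ in the logarithmic case. We prove the following.
\begin{enumerate}
\item For every $\bh\in\cU$, system \eqref{state} has a unique solution in the sense of Definition \ref{def}. In the logarithmic case $|\varphi|\le1-\delta$ on $\overline Q$, with $\delta>0$ uniform on bounded sets of controls (Theorem \ref{thm:wp}).
\item Problem $(\mathbf{OCP})$ has a solution (Theorem \ref{thm:exist}). The restriction $q>4$ is sharp: for $q=4$ it can happen that $\|\PP\bu(t)\|\to\infty$ as $t\to T$ (Proposition \ref{prop:sharp}).
\item The control-to-state operator is of class $C^1$ on all of $\cU$. It is of class $C^\infty$ when $F$ is smooth, in particular for \eqref{log} (Theorem \ref{thm:diff}).
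\item The adjoint system is uniquely solvable, and optimal controls satisfy a variational inequality involving its boundary traction (Theorems \ref{thm:adj} and \ref{thm:opt}). For pointwise constraints and $\alpha>0$ this is a pointwise projection formula (Corollary \ref{cor}).
\end{enumerate}
As in \cite{BBD2}, the dimension is two and the viscosity is constant. We assume $F\in C^4$ throughout, whereas \cite{BBD2} does so for differentiability and asks only for $C^3$ in its existence theorem.

The two obstacles are removed in Propositions \ref{prop:mean} and \ref{prop:slope}. The first uses a Lyapunov functional in which the energy is weighted by $(1-\overline\varphi)^{-2/3}$. The second follows the gap between $\mathcal E$ and its Moreau--Yosida envelope in the $H^{-1}$ metric, with a parameter that shrinks to zero at the time of interest. This argument is inspired by Brezis' smoothing estimate \cite{Brezis} and by the description of the slope through the envelope in \cite[Chapter 3]{AGS}. The splitting of the velocity into a rough Stokes flow and a finite-energy remainder is a known device, see \cite{Raymond,CK,ABL}.

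Section 2 contains the functional setting and the linear theory. Section 3 treats the state system, and Section 4 the existence of optimal controls. Section 5 concerns the linearized system and differentiability. The adjoint system and the optimality conditions are in Section 6.

\section{Preliminary}

\subsection{Functional Setup}
Spaces of vector fields are written $\LL^r$, $\HH^s$, $\mathbb W^{k,r}$, and the underlying set is $\Omega$ unless indicated. We write $(\cdot,\cdot)$ for the integral pairing on $\Omega$, $\|\cdot\|_r$ for the $L^r$ norm, and $\overline f$ for the mean of $f$. Put
\begin{gather*}
\Gd=\{\bv\in\LL^2:\dv\bv=0,\ \bv\cdot\bn|_\Gamma=0\},\qquad
\Vd=\{\bv\in\HH^1_0:\dv\bv=0\},\\
\Vb=\Big\{\bb\in\LL^2(\Gamma):\int_\Gamma\bb\cdot\bn=0\Big\},\\
H^2_N=\{f\in H^2:\partial_\bn f=0\},\qquad H^4_N=\{f\in H^2_N:\Delta f\in H^2_N\}.
\end{gather*}
The spaces of solutions and of right-hand sides are
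\begin{gather*}
\mathcal W=L^2(0,T;\Vd)\cap H^1(0,T;\Vd'),\qquad \Phi=L^2(0,T;H^4_N)\cap H^1(0,T;L^2),\\
\mathcal V=\mathcal W\times\Phi,\qquad \mathcal Y=L^2(0,T;\Vd')\times L^2(Q).
\end{gather*}
Recall that $\mathcal W\hookrightarrow C([0,T];\Gd)\cap\LL^4(Q)$ and $\Phi\hookrightarrow C([0,T];H^2_N)\cap L^4(0,T;H^3)$. We use elliptic regularity for the Neumann Laplacian, and the inequalities of Ladyzhenskaya and Agmon,
\[
\|f\|_4^2\le C\|f\|\,\|f\|_{H^1},\qquad \|f\|_\infty^2\le C\|f\|\,\|f\|_{H^2}.
\]
A function $f\in C(\overline\Omega)$ is called \emph{separated} if $\|f\|_\infty<1$.

\subsection{Linear and Nonlinear Operators}
Let $\PP:\LL^2\to\Gd$ be the orthogonal projection and let $\bA=-\PP\Delta$, with $\Dom(\bA)=\HH^2\cap\Vd$. With $\nabla^s\bz=\frac12(\nabla\bz+\nabla\bz^T)$, define a bounded symmetric bilinear map $\bB:\LL^4\times\LL^4\to\Vd'$ by
\[
\langle\bB(\ba,\bb),\bz\rangle=\int_\Omega(\nabla^s\bz)\ba\cdot\bb\dd x .
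\]
Thus $\bB(\ba,\ba)$ is $-\dv(\ba\otimes\ba)$ modulo gradients. Since $\dv(\nabla f\otimes\nabla f)=\Delta f\,\nabla f+\frac12\nabla|\nabla f|^2$, the force $\mu\nabla\varphi$ is represented by $\bB(\nabla\varphi,\nabla\varphi)$. The same identity, tested with compactly supported solenoidal fields, gives
\begin{equation}\label{harm}
\bB(\nabla f,\nabla f)=0\qquad\text{if }\Delta f=0\text{ and }\nabla f\in\LL^4 .
\end{equation}

We let $M:\LL^2(\Gamma')\to\Vb$ be any bounded linear operator. The choice in \cite{BBD2} is
\[
M\bh=\varrho\bh-\frac{\varrho}{\int_\Gamma\varrho}\Big(\int_\Gamma\varrho\,\bh\cdot\bn\Big)\bn ,
\]
where $\varrho\ge0$ is a cut-off function supported in $\Gamma'$.

\begin{assumption}\label{ass}
We have $\bu_0\in\LL^2$ and $\varphi_0\in H^2_N$, and one of the following holds.
\begin{enumerate}
\item[(R)] $F\in C^4(\R)$, and there are $c,r>0$ such that for all $s\in\R$
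\[
F''(s)\ge-c,\qquad |F'(s)|\le c(1+|F(s)|),\qquad |F'''(s)|\le c(1+|s|^r).
\]
\item[(L)] $F$ is given by \eqref{log} and $\varphi_0$ is separated.
\end{enumerate}
We put $\mathcal I=\R$ in case (R) and $\mathcal I=(-1,1)$ in case (L).
\end{assumption}

This assumption is in force from now on. Condition (R) holds for every $C^4$ potential admitted in \cite{BBD2}. In both cases, after adding a constant to $F$, we can write
\[
F(s)=\Psi(s)-\frac\kappa2s^2,\qquad \Psi\ge0\text{ convex},\qquad \beta:=\Psi' .
\]
In case (R) we choose $\kappa$ and the constant so large that $\Psi(s)\ge s^2$, and then $|\beta|\le C(1+\Psi)$. In case (L) we have $\beta(s)=\theta\operatorname{artanh}s$ and $\beta'(s)=\theta/(1-s^2)$.

\begin{lemma}\label{lem:lin}
Let $\bu\in\LL^4(Q)$ and $\varphi,c\in C([0,T];H^2)$. Define $\mathcal T=\mathcal T[\bu,\varphi,c]:\mathcal V\to\mathcal Y$ by
\[
\mathcal T(\bz,\chi)=
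\begin{pmatrix}
\bz_t+\nu\bA\bz-2\bB(\bu,\bz)-2\bB(\nabla\varphi,\nabla\chi)\\[2pt]
\chi_t+\Delta^2\chi-\Delta(c\chi)+\bu\cdot\nabla\chi+\bz\cdot\nabla\varphi
\end{pmatrix}.
\]
Then $(\bz,\chi)\mapsto(\mathcal T(\bz,\chi),\bz(0),\chi(0))$ is an isomorphism of $\mathcal V$ onto $\mathcal Y\times\Gd\times H^2_N$.
\end{lemma}

\begin{proof}
This is classical for $\mathcal T_0(\bz,\chi)=(\bz_t+\nu\bA\bz,\chi_t+\Delta^2\chi)$. Since $H^2$ is an algebra, at a.e.\ time
\[
\|(\mathcal T-\mathcal T_0)(\bz,\chi)\|_{\Vd'\times L^2}\le C(1+\|\bu\|_4)(\|\bz\|_4+\|\chi\|_{H^2}).
\]
In particular $\mathcal T$ is bounded. Let $s\in[0,1]$ and $(\mathcal T_0+s(\mathcal T-\mathcal T_0))(\bz,\chi)=f$. Test with $(\bz,\chi+\Delta^2\chi)$ and put $e=\|\bz\|^2+\|\chi\|^2+\|\Delta\chi\|^2$. The inequalities of Ladyzhenskaya and Young give
\[
e'+\nu\|\nabla\bz\|^2+\|\Delta^2\chi\|^2\le C(1+\|\bu\|_4^4)\,e+C\|f\|^2_{\Vd'\times L^2}.
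\]
Gronwall's lemma and the equations bound $\|(\bz,\chi)\|_{\mathcal V}$ by the norm of the data, uniformly in $s$. The method of continuity finishes the proof.
\end{proof}

\subsection{Well-Posedness of Stokes Equations}
We use three known facts.
\begin{enumerate}
\item[(S1)] Let $\Lf_0\bb$ be the velocity of the unforced stationary Stokes flow with boundary value $\bb$. Then $\Lf_0$ extends from smooth data to a bounded operator $\Vb\to\HH^{1/2}\subset\LL^4$ \cite{Raymond}.
\item[(S2)] For $0\le\gamma<\frac14$, the projection $\PP$ maps $\HH^{2\gamma}$ boundedly into $\Dom(\bA^\gamma)=\HH^{2\gamma}\cap\Gd$ \cite{FM,Raymond}.
\item[(S3)] Let $1<r,s<\infty$. Then $\PP$ is bounded on $\LL^r$, and $-\bA$, with domain $\mathbb W^{2,r}\cap\mathbb W_0^{1,r}\cap\PP\LL^r$, generates an analytic semigroup on $\PP\LL^r$. If $\bff\in L^s(0,T;\PP\LL^r)$ and $\by_t+\nu\bA\by=\bff$, $\by(0)=0$, then the norms of $\by_t$ and $\bA\by$ in $L^s(0,T;\LL^r)$ are bounded by a constant times that of $\bff$ \cite{Solonnikov,GS}.
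\end{enumerate}
The field $(\Id-\PP)\Lf_0\bb$ is a solenoidal gradient, hence the gradient of a harmonic function. If $\bz\in\mathbb W^{2,4/3}$ is solenoidal and vanishes on $\Gamma$, and $\Pi\in W^{1,4/3}$, then
\begin{equation}\label{green}
(-\nu\Delta\bz+\nabla\Pi,\Lf_0\bb)=-\int_\Gamma(\nu\partial_\bn\bz-\Pi\bn)\cdot\bb,\qquad \bb\in\Vb .
\end{equation}
For smooth $\bb$ this is an integration by parts. The general case follows by density from (S1) and the trace embedding $W^{1,4/3}(\Omega)\to L^2(\Gamma)$.

Fix $\gamma\in(\frac1q,\frac14)$. For $\bh\in\cU$ define the lifting
\begin{equation}\label{lift}
\Lf\bh=(\Id-\PP)\Lf_0M\bh+\nu\bA\by,\qquad \by(t)=\int_0^te^{-\nu(t-s)\bA}\,\PP\Lf_0M\bh(s)\dd s .
\end{equation}
This representation of the nonstationary Stokes flow is taken from \cite{Raymond}.

\begin{theorem}\label{thm:lift}
The operator $\Lf:\cU\to L^q(0,T;\LL^4)$ is bounded, and $\PP\Lf:\cU\to C([0,T];\Gd)$ is compact. The field $\bu_e=\Lf\bh$ satisfies $\PP\bu_e(0)=0$ and
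\begin{equation}\label{vwstokes}
-\int_0^T(\bu_e,\bz_t+\nu\Delta\bz)\dd t+\nu\int_\Sigma M\bh\cdot\partial_\bn\bz=0
\end{equation}
for all $\bz\in C^1([0,T];\Dom(\bA))$ with $\bz(T)=0$.
\end{theorem}

\begin{proof}
Put $\bff=\PP\Lf_0M\bh$. Boundedness of $\Lf$ follows from (S1) and (S3). For $0<\varepsilon<\gamma-\frac1q$, (S2) and H\"older's inequality give
\[
\|\bA^\varepsilon\PP\bu_e(t)\|\le C\int_0^t(t-s)^{\gamma-\varepsilon-1}\|\bA^\gamma\bff(s)\|\dd s\le Ct^{\gamma-\varepsilon-1/q}\|\bh\|_{\cU}.
\]
Moreover $\partial_t\PP\bu_e=\nu\bA(\bff-\PP\bu_e)$ is bounded in $L^q(0,T;\Dom(\bA)')$ by $C\|\bh\|_\cU$. Compactness follows from the Aubin--Lions--Simon lemma \cite{Simon}. Finally, $\bu_e=\Lf_0M\bh+(\PP\bu_e-\bff)$, so \eqref{green} yields
\[
-\nu(\bu_e,\Delta\bz)+\nu\int_\Gamma M\bh\cdot\partial_\bn\bz=\nu(\PP\bu_e-\bff,\bA\bz)=-\langle\partial_t\PP\bu_e,\bz\rangle .
\]
Integration in time gives \eqref{vwstokes}.
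\end{proof}

\section{Well-Posedness of the State System}

\begin{definition}\label{def}
A \emph{solution} of \eqref{state} is a pair $(\bu,\varphi)\in\LL^4(Q)\times\Phi$ with the following properties. We have $\varphi(\overline Q)\subset\mathcal I$ and $\varphi(0)=\varphi_0$, and the first line of \eqref{state} holds a.e. For a.e.\ $t$ and all $f\in H^1$ we have $(\bu,\nabla f)=\int_\Gamma f\,M\bh\cdot\bn$. For all $\bz$ as in Theorem \ref{thm:lift},
\[
-\int_0^T(\bu,\bz_t+\nu\Delta\bz)\dd t+\nu\int_\Sigma M\bh\cdot\partial_\bn\bz
=(\bu_0,\bz(0))+\int_0^T\langle\bB(\bu,\bu)+\bB(\nabla\varphi,\nabla\varphi),\bz\rangle\dd t .
\]
\end{definition}

Both Neumann conditions are contained in $\varphi\in\Phi$. Put $\bu_e=\Lf\bh$ and $\bv=\bu-\bu_e$. By \eqref{green} and \eqref{vwstokes}, $\bv$ lies in $L^2(0,T;\Gd)$ and is a very weak solution of a Stokes problem with zero boundary value and force in $L^2(0,T;\Vd')$. Testing with the eigenfunctions of $\bA$ shows that $\bv$ is the energy solution of that problem. Hence $(\bu,\varphi)$ is a solution if and only if $(\bv,\varphi)$ belongs to the open set
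\[
\mathcal O=\{(\bv,\varphi)\in\mathcal V:\varphi(\overline Q)\subset\mathcal I\}
\]
and satisfies
\begin{equation}\label{abstract}
\mathcal F(\bv,\varphi,\bh)=0,\qquad \bv(0)=\PP\bu_0,\qquad\varphi(0)=\varphi_0 ,
\end{equation}
where
\[
\mathcal F(\bv,\varphi,\bh)=
\begin{pmatrix}
\bv_t+\nu\bA\bv-\bB(\bu,\bu)-\bB(\nabla\varphi,\nabla\varphi)\\[2pt]
\varphi_t+\Delta^2\varphi-\Delta F'(\varphi)+\bu\cdot\nabla\varphi
\end{pmatrix},
\qquad \bu=\bv+\Lf\bh .
\]
If $F\in C^{l+3}(\mathcal I)$ with $l\ge1$, then $\varphi\mapsto F'(\varphi)$ is of class $C^l$ in the algebra $C([0,T];H^2)$, on the set of functions with values in $\mathcal I$. The other terms are bounded linear or bilinear. So $\mathcal F:\mathcal O\times\cU\to\mathcal Y$ is of class $C^l$, and
\begin{equation}\label{dF}
\partial_{(\bv,\varphi)}\mathcal F=\mathcal T[\bu,\varphi,F''(\varphi)].
\end{equation}

We first derive a priori estimates. Let $R\ge1$ and let $(\bu,\varphi)$ be a solution whose data satisfy
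\begin{equation}\label{data}
\|\bh\|_\cU+\|\bu_0\|+\|\varphi_0\|_{H^2}\le R,\qquad\text{and in case (L)}\quad\|\varphi_0\|_\infty\le1-1/R .
\end{equation}
Constants in estimates for solutions depend only on $R,\Omega,T,\nu,F,q$ and $M$. In particular, they do not depend on $\min_{\overline Q}(1-|\varphi|)$.

\subsection{Energy Estimate}
Put
\[
E(\varphi)=\frac12\|\nabla\varphi\|^2+\int_\Omega\Psi(\varphi),\qquad \eta=-\Delta\varphi+\beta(\varphi)=\mu+\kappa\varphi,\qquad D=\|\nabla\eta\| .
\]
Testing the equation for $\varphi$ with $\eta$ gives
\begin{equation}\label{CHenergy}
\ddt E(\varphi)+D^2=\kappa(\nabla\varphi,\nabla\eta)-(\bu\cdot\nabla\varphi,\eta).
\end{equation}
The next lemma controls the right-hand side without any bound on $\overline\eta$.

\begin{lemma}\label{lem:static}
In case {\rm(L)}, let $\varphi\in H^2_N$ be separated with $\eta\in H^1$, and put $m=1-\overline\varphi\in(0,2)$. Then
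\begin{equation}\label{grad}
\|\nabla\varphi\|^2\le CmD,\qquad \|\nabla\varphi\|\le C\big(mD+m^{1/2}D^{3/2}\big),
\end{equation}
and for every $\bb\in\LL^4$,
\begin{equation}\label{work}
\kappa|(\nabla\varphi,\nabla\eta)|+|(\bb\cdot\nabla\varphi,\eta)|\le\frac12D^2+C(1+\|\bb\|_4^4)\,m^{2/3}.
\end{equation}
Here $C$ depends only on $\Omega$, $\theta$ and $\kappa$.
\end{lemma}

\begin{proof}
Let $G=\int_\Omega\beta'(\varphi)|\nabla\varphi|^2$. Multiplying $\eta$ by $-\Delta\varphi$ gives
\begin{equation}\label{fisher}
\|\Delta\varphi\|^2+G\le D\|\nabla\varphi\| .
\end{equation}
Since $1-\varphi\ge0$, the function $f=\varphi-\overline\varphi$ satisfies $\|f\|_1\le2|\Omega|m$. From
\[
\|f\|_\infty^2+\|\nabla f\|^2\le C\|f\|\,\|\Delta f\|,\qquad \|f\|^2\le\|f\|_1\|f\|_\infty ,
\]
we get $\|f\|_\infty+\|\nabla\varphi\|\le Cm^{1/3}\|\Delta\varphi\|^{2/3}$. Inserting this in \eqref{fisher}, we find in turn
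\begin{equation}\label{three}
\|\Delta\varphi\|\le Cm^{1/4}D^{3/4},\qquad \|f\|_\infty+\|\nabla\varphi\|\le Cm^{1/2}D^{1/2},\qquad G\le Cm^{1/2}D^{3/2}.
\end{equation}
As $\beta'(s)\ge\theta/(2(1-s))$, inequality \eqref{fisher} also gives
\[
\|\nabla\varphi\|^2\le C\|1-\varphi\|_\infty G\le C(m+\|f\|_\infty)D\|\nabla\varphi\| .
\]
Together with \eqref{three}, this proves \eqref{grad}.

Next, $|\beta(s)|\le C(1-s)^{1/4}\beta'(s)^{1/2}$ on $(-1,1)$, and $\|\nabla\varphi\|_4^2\le C\|\nabla\varphi\|\,\|\Delta\varphi\|$. Therefore
\begin{align*}
|(\nabla\varphi,\nabla\eta)|&\le Cm^{1/2}D^{3/2},\\
|(\bb\cdot\nabla\varphi,\Delta\varphi)|&\le\|\bb\|_4\|\nabla\varphi\|_4\|\Delta\varphi\|\le C\|\bb\|_4\,m^{5/8}D^{11/8},\\
|(\bb\cdot\nabla\varphi,\beta(\varphi))|&\le C\|\bb\|_4\,m^{1/4}G^{1/2}\le C\|\bb\|_4\,m^{1/2}D^{3/4}.
\end{align*}
By Young's inequality, the left-hand side of \eqref{work} is at most
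\[
\tfrac12D^2+C\big(m^2+\|\bb\|_4^{16/5}m^2+\|\bb\|_4^{8/5}m^{4/5}\big).
\]
Since $m<2$, this implies \eqref{work}.
\end{proof}

\begin{proposition}\label{prop:energy}
In both cases {\rm(R)} and {\rm(L)}, every solution with data as in \eqref{data} satisfies
\[
\sup_{[0,T]}\big(\|\bv\|+\|\varphi\|_{H^1}\big)+\int_0^T\big(\|\nabla\bv\|^2+\|\nabla\mu\|^2+\|\bu\|_4^4+\|\bu\|^q\big)\dd t\le C .
\]
\end{proposition}

\begin{proof}
Since $\dv\bu=0$ and $\bv\in\Vd$, we have $((\bu\cdot\nabla)\bv,\bv)=0$. Hence
\[
\langle\bB(\bu,\bu),\bv\rangle=((\bu\cdot\nabla)\bv,\bu_e)\le\frac\nu2\|\nabla\bv\|^2+C\|\bu_e\|_4^4(1+\|\bv\|^2).
\]
Also $\langle\bB(\nabla\varphi,\nabla\varphi),\bv\rangle=(\bv\cdot\nabla\varphi,\eta)$. Test the equation for $\bv$ with $\bv$ and add \eqref{CHenergy}:
\begin{equation}\label{total}
\ddt\Big(\frac12\|\bv\|^2+E(\varphi)\Big)+\frac\nu2\|\nabla\bv\|^2+D^2
\le C\|\bu_e\|_4^4(1+\|\bv\|^2)+\kappa(\nabla\varphi,\nabla\eta)-(\bu_e\cdot\nabla\varphi,\eta).
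\end{equation}
In case (L) we estimate the last two terms by \eqref{work} with $\bb=\bu_e$.

In case (R) we first test the equation for $\varphi$ with $\varphi$. Using $(\bv\cdot\nabla\varphi,\varphi)=0$ and $\beta'\ge0$, we get
\[
\frac12\ddt\|\varphi\|^2+\|\Delta\varphi\|^2\le\kappa\|\nabla\varphi\|^2+\|\bu_e\|_4\|\nabla\varphi\|_4\|\varphi\|
\le\frac12\|\Delta\varphi\|^2+C(1+\|\bu_e\|_4^2)\|\varphi\|^2 .
\]
Thus $\varphi$ is bounded in $L^\infty(0,T;L^2)\cap L^2(0,T;H^2)$. Now write $\eta=(\eta-\overline\eta)+\overline\eta$ and note that $|\overline\eta|=|\overline{\beta(\varphi)}|\le C(1+E(\varphi))$. The last two terms of \eqref{total} are then at most
\[
\tfrac12D^2+C\big(1+\|\bu_e\|_4^2+\|\bu_e\|\,\|\nabla\varphi\|\big)(1+E(\varphi)),
\]
and the factor in front of $1+E(\varphi)$ is bounded in $L^1(0,T)$.

In either case Gronwall's lemma gives the bounds on $\bv$, $\varphi$ and $\nabla\mu$. The bounds on $\bu=\bv+\bu_e$ follow from Ladyzhenskaya's inequality and Theorem \ref{thm:lift}.
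\end{proof}

\subsection{The Mean Concentration}

\begin{proposition}\label{prop:mean}
In case {\rm(L)} there is $m_0>0$ such that every solution with data as in \eqref{data} satisfies $|\overline\varphi(t)|\le1-m_0$ on $[0,T]$.
\end{proposition}

\begin{proof}
Put $m=1-\overline\varphi$ and
\[
X=E(\varphi)-|\Omega|\Psi(1),\qquad Y=m^{-2/3}X-\ln m .
\]
We have $|\Psi(s)-\Psi(1)|\le C(1-s)^{2/3}$ on $[-1,1]$. By Jensen's inequality,
\begin{equation}\label{Xbound}
\big|X-\tfrac12\|\nabla\varphi\|^2\big|\le Cm^{2/3}.
\end{equation}
Let $a=m^{-1/3}D$. By \eqref{CHenergy} and \eqref{work},
\[
m^{-2/3}X'\le-\tfrac12a^2+C(1+\|\bu\|_4^4).
\]
Moreover $|m'|\le C\|\bu\|\,\|\nabla\varphi\|$. Using \eqref{Xbound}, both inequalities in \eqref{grad}, and $m<2$, we obtain
\begin{align*}
\Big|\Big(\frac23m^{-2/3}X+1\Big)\frac{m'}m\Big|
&\le C\|\bu\|\big(m^{-5/3}\|\nabla\varphi\|^3+m^{-1}\|\nabla\varphi\|\big)\\
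&\le C\|\bu\|\big(m^{-1/6}D^{3/2}+D+m^{-1/2}D^{3/2}\big)\\
&\le C\|\bu\|\,(a+a^{3/2})\le\tfrac12a^2+C(1+\|\bu\|^4).
\end{align*}
It follows that $Y'\le C(1+\|\bu\|_4^4)$. Hence $Y\le C$ on $[0,T]$, by \eqref{data} and Proposition \ref{prop:energy}. On the other hand, \eqref{Xbound} gives $Y\ge-C-\ln m$. So $1-\overline\varphi$ is bounded below by a positive constant. The same argument applies to the solution $(\bu,-\varphi)$.
\end{proof}

\subsection{Strict Separation}
This subsection concerns case (L). The first lemma is known in substance \cite{MZ,GGM,HeWu}, and we include its short proof.

\begin{lemma}\label{lem:ell}
Let $m_0>0$. Let $\psi\in H^2_N$ be separated, with $|\overline\psi|\le1-m_0$ and $\xi=-\Delta\psi+F'(\psi)\in H^1$. Then
\[
\|\xi\|_{H^1}+\|\beta(\psi)\|_4+\|\psi\|_{W^{2,4}}\le C(m_0)(1+\|\nabla\xi\|).
\]
If $\|\nabla\xi\|\le K$, then $\|\psi\|_\infty\le1-\delta$ for some $\delta=\delta(m_0,K)>0$.
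\end{lemma}

\begin{proof}
Multiply $\xi$ by $\psi-\overline\psi$ and use $\beta(s)(s-\overline\psi)\ge\frac{m_0}2|\beta(s)|-C(m_0)$. This bounds $\|\beta(\psi)\|_1$, and hence $|\overline\xi|$, by $C(m_0)(1+\|\nabla\xi\|)$. Multiplying by $|\beta(\psi)|^{r-2}\beta(\psi)$ and using Sobolev's inequality gives
\[
\|\beta(\psi)\|_r\le\|\xi+\kappa\psi\|_r\le C\sqrt r\,(1+\|\xi\|_{H^1}),\qquad 2\le r<\infty .
\]
The first claim follows from the case $r=4$ and elliptic regularity. Summing the exponential series, we also get
\[
\int_\Omega(1-\psi^2)^{-3}\le\int_\Omega e^{6|\beta(\psi)|/\theta}\le C(m_0,K).
\]
Suppose that $1-|\psi(x_0)|=\varepsilon$. The $W^{2,4}$ bound controls the Lipschitz constant of $\psi$, so $1-\psi^2\le C\varepsilon$ on $\Omega\cap B(x_0,\varepsilon)$. The integral on the left is then at least $c/\varepsilon$, which bounds $\varepsilon$ from below.
\end{proof}

\begin{lemma}\label{lem:res}
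Let $f\in L^2$ with $|\overline f|<1$, and let $0<\tau<4/\kappa^2$. There is a unique separated $\psi\in H^4_N$ such that
\begin{equation}\label{res}
\psi-\tau\Delta\xi=f,\qquad \xi=-\Delta\psi+F'(\psi).
\end{equation}
The map $(f,\tau)\mapsto\psi$ is of class $C^1$ from this open subset of $L^2\times\R$ into $H^4_N$.
\end{lemma}

\begin{proof}
Suppose that $\chi\in H^4_N$ satisfies $\chi=\tau\Delta g$, where $g=-\Delta\chi+c\chi\in H^2_N$ and $c\ge-\kappa$. Then
\[
\|\nabla\chi\|^2+\tau\|\nabla g\|^2\le\kappa\|\chi\|^2=-\kappa\tau(\nabla g,\nabla\chi)\le\|\nabla\chi\|^2+\frac{\kappa^2\tau^2}4\|\nabla g\|^2 ,
\]
so $\chi=0$. This proves uniqueness. It also shows that the derivative of $\psi\mapsto\psi-\tau\Delta\xi$ is injective. That derivative is a compact perturbation of the isomorphism $\Id+\tau\Delta^2:H^4_N\to L^2$, so it is an isomorphism. The implicit function theorem gives the $C^1$ dependence near any solution.

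For existence, consider the set of $s\in[0,1]$ for which \eqref{res} is solvable with $sf$ in place of $f$. It contains $0$ and is relatively open. Any such solution has $\overline\psi=s\overline f$ and $\tau\|\nabla\xi\|\le C\|sf-\psi\|\le C(1+\|f\|)$. By Lemma \ref{lem:ell}, these solutions are uniformly separated and bounded in $W^{2,4}$. By the equation, they are bounded in $H^4_N$. So the set is also closed, and it contains $1$.
\end{proof}

The next estimate is the reason why no derivative of the velocity is needed.

\begin{lemma}\label{lem:drift}
Let $\varphi,\psi\in H^2_N$ be separated, with $\overline\varphi=\overline\psi$, $|\overline\varphi|\le1-m_0$ and $\|\nabla\varphi\|\le K$. Suppose that $\mu=-\Delta\varphi+F'(\varphi)$ and $\xi=-\Delta\psi+F'(\psi)$ belong to $H^1$ and that $\|\nabla\xi\|\le2\|\nabla\mu\|$. Put
\[
\rho=\varphi-\psi,\quad \sigma=\mu-\xi,\quad Z=\beta(\varphi)-\beta(\psi),\quad N=\|\nabla\rho\|^2+(Z,\rho),\quad\Lambda=1+\|\nabla\mu\| .
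\]
Then
\[
\|\sigma\nabla\varphi\|^2\le C(m_0,K)\,\Lambda^2N^{1/2}\big(\|\nabla\sigma\|+N^{1/2}\big).
\]
\end{lemma}

\begin{proof}
We have $\sigma=-\Delta\rho+Z-\kappa\rho$, $Z\rho\ge0$ and $\|\rho\|_{H^1}\le CN^{1/2}$. By Lemma \ref{lem:ell},
\begin{equation}\label{mult}
\|Z\|_4+\|\varphi\|_{W^{2,4}}\le C\Lambda,\qquad\text{and hence}\qquad\|f\nabla\varphi\|_{H^1}\le C\Lambda\|f\|_{H^1}\quad(f\in H^1).
\end{equation}

\emph{Step 1: a pointwise inequality.} For real $a,b$ we have $\cosh b\le e^{|a-b|}\cosh a$, and so
\[
|\tanh a-\tanh b|=\frac{\sinh|a-b|}{\cosh a\cosh b}\ge\frac{1-e^{-2|a-b|}}{2\cosh^2a}\ge\frac1{\cosh^2a}\,\frac{|a-b|}{1+2|a-b|}.
\]
Take $a=\beta(\varphi)/\theta$ and $b=\beta(\psi)/\theta$. With $\omega=1-\varphi^2$ we obtain
\begin{equation}\label{point}
\omega|Z|\le(\theta+2|Z|)\,|\rho| .
\end{equation}

\emph{Step 2: the mean of $\sigma$.} We claim that $\int_\Omega\omega\ge c(m_0,K)>0$. Indeed, the functions $f$ with $|f|\le1$, $\|\nabla f\|\le K$ and $|\overline f|\le1-m_0$ form a compact subset of $L^2$. None of them satisfies $f^2=1$ a.e., because such an $H^1$ function is constant. By \eqref{point},
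\[
|(\sigma,\omega)|=|(\nabla\rho,\nabla\omega)-\kappa(\rho,\omega)+(Z,\omega)|\le C(N^{1/2}+N).
\]
Since $|\rho|\le2$ and $\overline\rho=0$, we also have $N=(\sigma-\overline\sigma,\rho)+\kappa\|\rho\|^2\le C(\|\nabla\sigma\|+N^{1/2})$. The identity $\overline\sigma\int_\Omega\omega=(\sigma,\omega)-(\sigma-\overline\sigma,\omega)$ now gives
\begin{equation}\label{sigmaH1}
\|\sigma\|_{H^1}\le C\big(\|\nabla\sigma\|+N^{1/2}\big).
\end{equation}

\emph{Step 3: a weak estimate.} For $w=1\pm\varphi$, an integration by parts of the type used in \cite{LV} gives
\[
\int_\Omega\frac{|\nabla w|^4}{w^2}=\int_\Omega\frac{\dv(|\nabla w|^2\nabla w)}{w}\le C\Big\|\frac{|\nabla w|^2}{w}\Big\|\,\|\varphi\|_{H^2}.
\]
Since $\frac2\omega=\frac1{1-\varphi}+\frac1{1+\varphi}$, it follows that $\||\nabla\varphi|^2/\omega\|\le C\Lambda$. By \eqref{point},
\[
|Z|\,|\nabla\varphi|\le(Z\rho)^{1/2}(\theta+2|Z|)^{1/2}\big(|\nabla\varphi|^2/\omega\big)^{1/2}.
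\]
For $\bb\in\HH^1$, H\"older's inequality with exponents $2,8,4,8$ therefore gives
\[
|(Z,\bb\cdot\nabla\varphi)|\le N^{1/2}\,\|\theta+2|Z|\|_4^{1/2}\,\big\||\nabla\varphi|^2/\omega\big\|^{1/2}\,\|\bb\|_8\le C\Lambda N^{1/2}\|\bb\|_{H^1}.
\]
By \eqref{mult}, the terms $(\nabla\rho,\nabla(\bb\cdot\nabla\varphi))$ and $\kappa(\rho,\bb\cdot\nabla\varphi)$ obey the same bound. Hence
\[
|(\sigma,\bb\cdot\nabla\varphi)|\le C\Lambda N^{1/2}\|\bb\|_{H^1}.
\]
To conclude, take $\bb=\sigma\nabla\varphi$ and use \eqref{mult} and \eqref{sigmaH1}.
\end{proof}

\begin{proposition}\label{prop:slope}
In case {\rm(L)}, let $(\bu,\varphi)$ be a solution with data as in \eqref{data}. If $t_0\in[0,T)$ and $\mu(t_0)\in H^1$, then
\[
\|\nabla\mu(t)\|^2\le C\big(1+\|\nabla\mu(t_0)\|^2\big)\qquad\text{for a.e. }t\in(t_0,T).
\]
\end{proposition}

\begin{proof}
Fix $t^*\in(t_0,T]$. For $t\in[t_0,t^*)$ put
\[
\tau(t)=\lambda(t^*-t),\qquad\lambda=\min\Big\{\frac12,\frac1{\kappa^2T}\Big\},
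\]
so that $\kappa^2\tau\le1$. Let $\psi(t),\xi(t)$ solve \eqref{res} with $f=\varphi(t)$ and $\tau=\tau(t)$. Since $\varphi\in H^1(0,T;L^2)$, Lemma \ref{lem:res} shows that $\psi$ is locally absolutely continuous on $[t_0,t^*)$ with values in $H^4_N$. We use the notation of Lemma \ref{lem:drift}. From $\rho=-\tau\Delta\xi$ we get $\overline\rho=0$ and
\begin{equation}\label{rhoid}
(f,\rho)=\tau(\nabla f,\nabla\xi)\quad(f\in H^1),\qquad \|\rho\|^2\le\tau\|\nabla\xi\|\,\|\nabla\rho\| .
\end{equation}
Define
\[
\Theta=\frac1\tau\Big(\mathcal E(\varphi)-\mathcal E(\psi)-\frac\tau2\|\nabla\xi\|^2\Big)=\frac H\tau+\frac12\|\nabla\xi\|^2,
\qquad H=\mathcal E(\varphi)-\mathcal E(\psi)-(\xi,\rho).
\]

\emph{Step 1: bounds on $\Theta$.} Expanding the energy gives
\[
H=\frac12\|\nabla\rho\|^2-\frac\kappa2\|\rho\|^2+\int_\Omega\big[\Psi(\varphi)-\Psi(\psi)-\beta(\psi)\rho\big].
\]
By convexity the integrand lies between $0$ and $Z\rho$. By \eqref{rhoid},
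\[
\frac\kappa2\|\rho\|^2-\frac12\|\nabla\rho\|^2\le\frac{\kappa^2\tau^2}8\|\nabla\xi\|^2\le\frac\tau4\|\nabla\xi\|^2 .
\]
Since $(\sigma,\rho)=N-\kappa\|\rho\|^2$, we conclude that
\begin{equation}\label{Hbounds}
H\le N,\qquad-\frac\tau4\|\nabla\xi\|^2\le H\le(\sigma,\rho)+\frac\tau4\|\nabla\xi\|^2 .
\end{equation}
Thus $\Theta\ge\frac14\|\nabla\xi\|^2$ for every $t$. Whenever $\mu(t)\in H^1$, \eqref{rhoid} and \eqref{Hbounds} give
\begin{equation}\label{Thetabounds}
\frac14\|\nabla\xi\|^2\le\Theta\le(\nabla\mu,\nabla\xi)-\frac14\|\nabla\xi\|^2\le\|\nabla\mu\|^2 .
\end{equation}
In particular $\|\nabla\xi\|\le2\|\nabla\mu\|$. By Propositions \ref{prop:energy} and \ref{prop:mean}, Lemma \ref{lem:drift} applies at a.e.\ time with a uniform constant.

\emph{Step 2: the derivative of $\Theta$.} Differentiate $\varphi=\psi-\tau\Delta\xi$ and multiply by $\xi$:
\[
(\xi,\varphi_t)=(\xi,\psi_t)+\tau(\nabla\xi,\nabla\xi_t)+\tau'\|\nabla\xi\|^2
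=\ddt\Big(\mathcal E(\psi)+\frac\tau2\|\nabla\xi\|^2\Big)+\frac{\tau'}2\|\nabla\xi\|^2 .
\]
As $\ddt\mathcal E(\varphi)=(\mu,\varphi_t)$, we get $(\tau\Theta)'=(\sigma,\varphi_t)+\frac{\tau'}2\|\nabla\xi\|^2$. Since $\tau'=-\lambda$, this means
\[
\tau\Theta'=(\sigma,\varphi_t)+\frac{\lambda H}\tau .
\]
By the equation for $\varphi$ and \eqref{rhoid},
\[
(\sigma,\varphi_t)=-(\nabla\sigma,\nabla\mu)-(\sigma,\bu\cdot\nabla\varphi)
=-\|\nabla\sigma\|^2-\frac1\tau(\sigma,\rho)-(\sigma,\bu\cdot\nabla\varphi).
\]
Furthermore, \eqref{Hbounds} and \eqref{rhoid} give
\[
(\sigma,\rho)-\lambda H\ge\frac N2-\kappa\|\rho\|^2\ge\frac N4-\kappa^2\tau^2\|\nabla\xi\|^2 .
\]
With $\mathcal D=\tau^{-1}\|\nabla\sigma\|^2+\frac14\tau^{-2}N$ we have shown that
\[
\Theta'+\mathcal D\le4\kappa^2\|\nabla\mu\|^2+\frac1\tau\|\bu\|\,\|\sigma\nabla\varphi\| .
\]
Now $\|\nabla\sigma\|\le\tau^{1/2}\mathcal D^{1/2}$, $N^{1/2}\le2\tau\mathcal D^{1/2}$ and $\tau\le T$. So Lemma \ref{lem:drift} gives $\|\sigma\nabla\varphi\|\le C\Lambda\tau^{3/4}\mathcal D^{1/2}$. By Young's inequality,
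\begin{equation}\label{Thetaprime}
\Theta'\le C(t^*-t)^{-1/2}k(t)\,y(t),\qquad k=1+\|\bu\|^2,\quad y=1+\|\nabla\mu\|^2 .
\end{equation}

\emph{Step 3: the limit $t\to t^*$.} We claim that
\begin{equation}\label{volterra}
y(t^*)\le4y(t_0)+(\mathcal Ky)(t^*),\qquad(\mathcal Ky)(t)=C\int_{t_0}^t(t-s)^{-1/2}k(s)y(s)\dd s ,
\end{equation}
with $C$ independent of $t^*$. We may assume that the integral is finite. Integrating \eqref{Thetaprime} and using Step 1, we get $\|\nabla\xi(t)\|^2\le4\|\nabla\mu(t_0)\|^2+(\mathcal Ky)(t^*)$ for $t<t^*$. By Lemma \ref{lem:ell}, $\xi(t)$ is bounded in $H^1$ and $\psi(t)$ is bounded in $W^{2,4}$. By \eqref{rhoid}, $\rho(t)\to0$ in $L^2$ as $t\to t^*$. So $\psi(t)\to\varphi(t^*)$ weakly in $H^2$ and uniformly. Since $\varphi(t^*)$ is separated, $\xi(t)\to\mu(t^*)$ weakly in $L^2$, and hence weakly in $H^1$. Lower semicontinuity gives \eqref{volterra}.

\emph{Step 4: conclusion.} The function $y$ belongs to $L^2(t_0,T)$, because $\varphi\in L^4(0,T;H^3)$ and $\max_{\overline Q}|\varphi|<1$. By Proposition \ref{prop:energy}, $\|k\|_{L^{q/2}}\le C$. The exponent $r$ conjugate to $q/2$ is less than $2$. Equip $L^2(t_0,T)$ and $L^\infty(t_0,T)$ with the weight $e^{-bt}$. By the inequalities of H\"older and Young, the norm of $\mathcal K$ on either space is at most
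\[
C\|k\|_{L^{q/2}}\,\|t^{-1/2}e^{-bt}\|_{L^r(0,T)},
\]
and this is at most $\frac12$ for a large constant $b$. Iterating \eqref{volterra} gives
\[
y\le4y(t_0)\sum_{j<n}\mathcal K^j1+\mathcal K^ny .
\]
The sum is bounded in $L^\infty$ uniformly in $n$, and the last term tends to $0$ in $L^2$. Hence $y\le Cy(t_0)$ a.e.
\end{proof}

\subsection{Existence and Uniqueness}

\begin{proposition}\label{prop:apriori}
Every solution with data as in \eqref{data} satisfies $\|(\bv,\varphi)\|_{\mathcal V}\le C$. In case {\rm(L)} it also satisfies $|\varphi|\le1-\delta$ on $\overline Q$, where $\delta>0$ depends on the same quantities as $C$.
\end{proposition}

\begin{proof}
Suppose first that $\|F''(\varphi)\|_4+\|F'''(\varphi)\|_4\le K$ on an interval $[0,t_1]$. Since $\varphi$ is bounded in $H^1$, Sobolev's embedding and interpolation give
\[
\|\Delta\varphi\|_4+\|\nabla\varphi\|_4+\|\nabla\varphi\|_8^2\le C\big(\|\varphi\|_{H^{5/2}}+\|\varphi\|_{H^{7/4}}^2\big)\le C\|\varphi\|_{H^4}^{1/2}.
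\]
Consequently
\[
\|\Delta F'(\varphi)\|^2+\|\bu\cdot\nabla\varphi\|^2\le C(K)(1+\|\bu\|_4^2)(1+\|\Delta^2\varphi\|).
\]
Testing the equation with $\Delta^2\varphi$ yields $\ddt\|\Delta\varphi\|^2+\frac12\|\Delta^2\varphi\|^2\le C(K)(1+\|\bu\|_4^4)$. Integrating, and using the equation for $\varphi_t$, we obtain
\begin{equation}\label{H2}
\sup_{[0,t_1]}\|\varphi\|_{H^2}^2+\int_0^{t_1}\big(\|\varphi\|_{H^4}^2+\|\varphi_t\|^2\big)\dd t\le C(K).
\end{equation}
In case (R), polynomial growth and the $H^1$ bound allow us to take $t_1=T$.

In case (L), let $t_1\in(0,T]$ be maximal such that $\|\varphi\|_\infty\le1-\frac1{2R}$ on $[0,t_1]$. Then \eqref{H2} holds, and Agmon's inequality gives $\|\varphi(t)-\varphi_0\|_\infty\le Ct^{1/4}$ on $[0,t_1]$. Hence $t_1\ge c>0$. By Proposition \ref{prop:energy} there is $t_0\in(0,t_1)$ with $\|\nabla\mu(t_0)\|\le C$. Propositions \ref{prop:mean} and \ref{prop:slope}, Lemma \ref{lem:ell} and the continuity of $\varphi$ give uniform separation on $[t_0,T]$, and so on $[0,T]$. Now \eqref{H2} applies on the whole interval.

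In both cases the bound on $\bv_t$ follows from \eqref{abstract} and Proposition \ref{prop:energy}.
\end{proof}

\begin{lemma}\label{lem:closed}
Let $(\bu_n,\varphi_n)$ be solutions whose data satisfy \eqref{data} with the same $R$. Suppose that the controls $\bh_n$ converge weakly to $\bh$ in $\cU$ and that the initial data converge in $\LL^2\times H^2_N$. Then a subsequence of $(\bv_n,\varphi_n)$ converges weakly in $\mathcal V$ to some $(\bv,\varphi)$, and $(\bv+\Lf\bh,\varphi)$ is a solution for the limit data.
\end{lemma}

\begin{proof}
The subsequence exists by Proposition \ref{prop:apriori}, and $\bu_n\rightharpoonup\bu=\bv+\Lf\bh$ in $\LL^4(Q)$. By the Aubin--Lions--Simon lemma, $\bv_n\to\bv$ in $\LL^2(Q)$ and $\varphi_n\to\varphi$ in $C([0,T];W^{1,4})$. The values of all $\varphi_n$ lie in one compact subset of $\mathcal I$. So $(\bv,\varphi)\in\mathcal O$ and $F'(\varphi_n)\to F'(\varphi)$ uniformly. This suffices for all terms of \eqref{abstract} except $\bB(\bu_n,\bu_n)$.

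The fields $(\Id-\PP)\bu_n=(\Id-\PP)\Lf_0M\bh_n$ need not converge strongly. But they are harmonic gradients, so \eqref{harm} gives
\[
\bB(\bu_n,\bu_n)=\bB(\PP\bu_n,\PP\bu_n)+2\bB(\PP\bu_n,(\Id-\PP)\bu_n),
\]
and likewise for $\bu$. By Theorem \ref{thm:lift}, $\PP\bu_n=\bv_n+\PP\Lf\bh_n\to\PP\bu$ strongly in $\LL^2(Q)$. Hence $\bB(\bu_n,\bu_n)\to\bB(\bu,\bu)$ when tested with smooth solenoidal fields of compact support, and these are dense in $L^2(0,T;\Vd)$.
\end{proof}

\begin{theorem}[Well-posedness]\label{thm:wp}
Let Assumption \ref{ass} hold and let $4<q<\infty$. For every $\bh\in\cU$, system \eqref{state} has exactly one solution $(\bu,\varphi)$ in the sense of Definition \ref{def}, and $\PP\bu\in C([0,T];\Gd)$. If $\bh$ ranges over a bounded subset of $\cU$, then $(\bu-\Lf\bh,\varphi)$ ranges over a bounded subset of $\mathcal V$, and in case {\rm(L)} there is one $\delta>0$ such that $|\varphi|\le1-\delta$ on $\overline Q$ for all these controls.
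\end{theorem}

\begin{proof}
Consider the set of $s\in[0,1]$ for which a solution with data $(s\bh,s\bu_0,s\varphi_0)$ exists. It contains $0$, with the zero solution. It is relatively open by \eqref{dF}, Lemma \ref{lem:lin} and the implicit function theorem. It is closed by Lemma \ref{lem:closed}, since all these data satisfy \eqref{data} with one $R$. So it contains $1$.

If $(\bu_i,\varphi_i)$, $i=1,2$, are solutions with the same data, their difference lies in $\mathcal V$ and vanishes at $t=0$. It belongs to the kernel of
\[
\mathcal T\Big[\frac{\bu_1+\bu_2}2,\ \frac{\varphi_1+\varphi_2}2,\ \int_0^1F''\big(s\varphi_1+(1-s)\varphi_2\big)\dd s\Big],
\]
so it is zero by Lemma \ref{lem:lin}. The remaining assertions follow from Theorem \ref{thm:lift} and Proposition \ref{prop:apriori}.
\end{proof}

\section{Optimal Control}

By Theorem \ref{thm:wp}, the control-to-state operator $\mathcal S(\bh)=(\bu,\varphi)$ and the reduced cost $\widetilde{\mathcal J}(\bh)=\mathcal J(\mathcal S(\bh),\bh)$ are defined on all of $\cU$.

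\begin{theorem}[Existence of an optimal control]\label{thm:exist}
Let Assumption \ref{ass} hold, let $4<q<\infty$, and let $\Uad\subset\cU$ be nonempty, bounded, closed and convex. Then $(\mathbf{OCP})$ has a solution.
\end{theorem}

\begin{proof}
Since $\cU$ is reflexive, there is a minimizing sequence with $\bh_n\rightharpoonup\bh^*\in\Uad$. Let $(\bu_n,\varphi_n)=\mathcal S(\bh_n)$ and $(\bu^*,\varphi^*)=\mathcal S(\bh^*)$. By Lemma \ref{lem:closed} and uniqueness, along a subsequence $(\bu_n-\Lf\bh_n,\varphi_n)\rightharpoonup(\bu^*-\Lf\bh^*,\varphi^*)$ in $\mathcal V$. Together with Theorem \ref{thm:lift}, this shows that $\bu_n$, $\varphi_n$, $\PP\bu_n(T)$ and $\varphi_n(T)$ converge weakly in the respective $L^2$ spaces to the corresponding quantities for $\bh^*$. Each term of \eqref{cost} is weakly lower semicontinuous, so $\widetilde{\mathcal J}(\bh^*)\le\liminf\widetilde{\mathcal J}(\bh_n)$.
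\end{proof}

The exponent $q$ cannot be lowered to $4$, even for tangential controls.

\begin{proposition}\label{prop:sharp}
Let $\Omega$ be the unit disc, let $\Gamma'=\Gamma$, let $M$ be the orthogonal projection onto $\Vb$, and let $\bu_0=0$, $\varphi_0=0$. There is $\bh\in L^4(0,T;\LL^2(\Gamma))$, bounded on $\Gamma\times(0,T')$ for each $T'<T$, whose state satisfies $\|\PP\bu(t)\|\to\infty$ as $t\to T$.
\end{proposition}

\begin{proof}
Write $x^\perp=(-x_2,x_1)$ and put
\[
\bh(x,t)=g(T-t)\,x^\perp,\qquad g(s)=s^{-1/4}\big(\ln(eT/s)\big)^{-1/2}.
\]
Then $\int_0^Tg^4=1$, and $\Lf_0M\bh=g(T-t)x^\perp\in\Gd$.

Let $J_1$ be the Bessel function of order one and let $\sqrt{\lambda_j}\sim\pi j$ be its positive zeros. The fields $J_1(\sqrt{\lambda_j}|x|)x^\perp/|x|$ are eigenfunctions of $\bA$ with eigenvalues $\lambda_j$. After normalization they form an orthonormal basis $(\be_j)$ of the space of fields $f(|x|)x^\perp$ in $\LL^2$. At a positive zero $a$ of $J_1$ we have
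\[
\int_0^1r^2J_1(ar)\dd r=\frac{J_2(a)}a,\qquad \int_0^1rJ_1(ar)^2\dd r=\frac{J_2(a)^2}2 .
\]
Hence $(x^\perp,\be_j)^2=4\pi/\lambda_j$. By \eqref{lift}, for $t<T$,
\[
\bu_e(t)=\sum_j(x^\perp,\be_j)\,a_j(t)\,\be_j,\qquad a_j(t)=\int_0^t\nu\lambda_je^{-\nu\lambda_j(t-s)}g(T-s)\dd s .
\]
The convective term of a field $f(|x|)x^\perp$ is a gradient, so $\bB(\bu_e,\bu_e)=0$. Thus $(\bu_e,0)$ is the solution on every interval $[0,T']$ with $T'<T$, and $\PP\bu_e=\bu_e$.

Each $a_j$ is continuous on $[0,T]$. Restricting the integral to $\lambda_j^{-1}\le T-s\le2\lambda_j^{-1}$ shows that $a_j(T)\ge c\lambda_j^{1/4}(\ln\lambda_j)^{-1/2}$ for $j\ge j_0$. By Fatou's lemma,
\[
\liminf_{t\to T}\|\bu_e(t)\|^2\ge c\sum_{j\ge j_0}\frac1{\sqrt{\lambda_j}\,\ln\lambda_j}=\infty .\qedhere
\]
\end{proof}

\section{Linearized System}

Fix $\bh\in\cU$. Let $(\bu,\varphi)=\mathcal S(\bh)$ and $\mathcal T=\mathcal T[\bu,\varphi,F''(\varphi)]$. The linearization of \eqref{state} in the direction $\bk\in\cU$ is
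\begin{equation}\label{linsys}
\left\{
\begin{aligned}
&\bw_t-\nu\Delta\bw+\dv(\bu\otimes\bw+\bw\otimes\bu)+\nabla\widetilde\pi=-\dv(\nabla\varphi\otimes\nabla\chi+\nabla\chi\otimes\nabla\varphi)&&\text{in }Q,\\
&\chi_t+\bu\cdot\nabla\chi+\bw\cdot\nabla\varphi=\Delta(-\Delta\chi+F''(\varphi)\chi),\qquad\dv\bw=0&&\text{in }Q,\\
&\bw=M\bk,\qquad\partial_\bn\chi=\partial_\bn\Delta\chi=0&&\text{on }\Sigma,\\
&\PP\bw(0)=0,\qquad\chi(0)=0&&\text{in }\Omega.
\end{aligned}
\right.
\end{equation}

\subsection{Solvability of the Linearized System}
As for the state system, we interpret \eqref{linsys} by writing $\bw=\bz+\Lf\bk$ and requiring that $(\bz,\chi)\in\mathcal V$ satisfy
\begin{equation}\label{linabs}
\mathcal T(\bz,\chi)=\big(2\bB(\bu,\Lf\bk),\,-\Lf\bk\cdot\nabla\varphi\big),\qquad\bz(0)=0,\quad\chi(0)=0 .
\end{equation}
By Theorem \ref{thm:lift}, the right-hand side has norm at most $C\|\bk\|_\cU$ in $\mathcal Y$. By Lemma \ref{lem:lin}, there is a unique solution, and $\|(\bz,\chi)\|_{\mathcal V}\le C\|\bk\|_\cU$.

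\subsection{Differentiability of the Control to State Operator}

\begin{theorem}\label{thm:diff}
Let Assumption \ref{ass} hold and let $4<q<\infty$. The maps
\[
\bh\mapsto(\bu-\Lf\bh,\varphi)\in\mathcal V,\qquad \bh\mapsto\mathcal S(\bh)\in\LL^4(Q)\times\Phi,\qquad\bh\mapsto\PP\bu\in C([0,T];\Gd)
\]
are continuously Fr\'echet differentiable on $\cU$, and $\mathcal S'(\bh)\bk=(\bw,\chi)$ is the solution of \eqref{linsys}. They are of class $C^l$ if $F\in C^{l+3}(\mathcal I)$. In particular, they are of class $C^\infty$ in case {\rm(L)}.
\end{theorem}

\begin{proof}
By \eqref{dF} and Lemma \ref{lem:lin}, the implicit function theorem applies to \eqref{abstract} at every $\bh$. It gives a local $C^l$ branch of solutions, which by uniqueness is the first map. Differentiating \eqref{abstract} gives \eqref{linabs}. The other two maps are obtained from the first by embeddings and by adding the bounded linear maps $\Lf$ and $\PP\Lf$.
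\end{proof}

\section{The First Order Necessary Optimality Condition}

We keep the notation of Section 5 and put $\bp_T=\PP\bu(T)-\PP\bu_\Omega$ and $\zeta_T=\varphi(T)-\varphi_\Omega$. By Theorem \ref{thm:diff}, $\widetilde{\mathcal J}$ is of class $C^1$ on $\cU$, and
\begin{equation}\label{dJ}
\widetilde{\mathcal J}'(\bh)\bk=\int_0^T\big[(\bu-\bu_Q,\bw)+(\varphi-\varphi_Q,\chi)\big]\dd t+(\bp_T,\PP\bw(T))+(\zeta_T,\chi(T))+\alpha\int_{\Sigma'}\bh\cdot\bk .
\end{equation}

\subsection{The Adjoint System}
To eliminate $(\bw,\chi)$ from \eqref{dJ} we use the system
\begin{equation}\label{adj}
\left\{
\begin{aligned}
&-\bp_t-\nu\Delta\bp+\nabla\widehat P=2(\nabla^s\bp)\bu-\zeta\nabla\varphi+\bu-\bu_Q,\qquad\dv\bp=0&&\text{in }Q,\\
&-\zeta_t+\Delta^2\zeta-F''(\varphi)\Delta\zeta-\dv\big(\zeta\bu-2(\nabla^s\bp)\nabla\varphi\big)=\varphi-\varphi_Q&&\text{in }Q,\\
&\bp=0,\qquad\partial_\bn\zeta=0,\qquad\partial_\bn\Delta\zeta=\big(\zeta\bu-2(\nabla^s\bp)\nabla\varphi\big)\cdot\bn&&\text{on }\Sigma,\\
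&\bp(T)=\bp_T,\qquad\zeta(T)=\zeta_T&&\text{in }\Omega.
\end{aligned}
\right.
\end{equation}
The last boundary condition is the natural one for the weak formulation below. Unlike the condition in \cite{BBD2}, it is not homogeneous. A \emph{solution} of \eqref{adj} is a pair $(\bp,\zeta)\in L^2(0,T;\Vd)\times L^2(Q)=\mathcal Y'$ such that
\begin{equation}\label{adjweak}
\langle\mathcal T(\bz,\chi),(\bp,\zeta)\rangle=\int_0^T\big[(\bu-\bu_Q,\bz)+(\varphi-\varphi_Q,\chi)\big]\dd t+(\bp_T,\bz(T))+(\zeta_T,\chi(T))
\end{equation}
for all $(\bz,\chi)\in\mathcal V$ that vanish at $t=0$. We write $q'=q/(q-1)$.

\begin{theorem}\label{thm:adj}
Let Assumption \ref{ass} hold, let $4<q<\infty$ and let $\bh\in\cU$. Then \eqref{adj} has a unique solution, and $\zeta\in C([0,T];L^2)\cap L^2(0,T;H^2_N)$. For a.e.\ $t$ we have $\bp(t)\in\mathbb W^{2,4/3}$, and the first equation holds with a pressure $\widehat P(t)\in W^{1,4/3}$. Normalize the pressure so that the traction
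\[
\bt=\nu\partial_\bn\bp-\widehat P\bn
\]
satisfies $\int_\Gamma\bt\cdot\bn=0$. Then $\bt\in L^{q'}(0,T;\Vb)$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:lin}, $\mathcal T$ is an isomorphism from the elements of $\mathcal V$ that vanish at $t=0$ onto $\mathcal Y$. So \eqref{adjweak} has a unique solution.

With this $\bp$, consider the backward problem $\widetilde\zeta(T)=\zeta_T$,
\[
-\langle\widetilde\zeta_t,f\rangle+(\Delta\widetilde\zeta,\Delta f-F''(\varphi)f)+(\widetilde\zeta\bu,\nabla f)=2((\nabla^s\bp)\nabla\varphi,\nabla f)+(\varphi-\varphi_Q,f),\qquad f\in H^2_N .
\]
Its right-hand side lies in $L^2(0,T;(H^2_N)')$, the function $F''(\varphi)$ is bounded, and $|(\widetilde\zeta\bu,\nabla f)|\le C\|\bu\|_4\|\widetilde\zeta\|\,\|f\|_{H^2}$. Galerkin's method and Gronwall's lemma give a solution in $L^2(0,T;H^2_N)\cap H^1(0,T;(H^2_N)')$. The pair $(\bp,\widetilde\zeta)$ satisfies \eqref{adjweak} for $\bz=0$. By the proof of Lemma \ref{lem:lin}, applied to the second equation alone, the second component of $\mathcal T(0,\chi)$ ranges over all of $L^2(Q)$. Hence $\zeta=\widetilde\zeta$.

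Next, put
\begin{equation}\label{g}
\bg=2(\nabla^s\bp)\bu-\zeta\nabla\varphi+\bu-\bu_Q\in\LL^{4/3}(Q).
\end{equation}
Let $\bp^1$ solve $-\bp^1_t+\nu\bA\bp^1=\PP\bg$ with $\bp^1(T)=0$, and let $\bp^2(t)=e^{-\nu(T-t)\bA}\bp_T$. By (S3), $\bp^1_t$ and $\bA\bp^1$ belong to $\LL^{4/3}(Q)$. In \eqref{adjweak} take $\chi=0$ and $\bz=a(t)\be$, where $\be$ is an eigenfunction of $\bA$ and $a(0)=0$. This shows that $\bp$ and $\bp^1+\bp^2$ have the same Fourier coefficients, so $\bp=\bp^1+\bp^2$. The Helmholtz decomposition provides pressures $\widehat P^1(t),\widehat P^2(t)\in W^{1,4/3}$ with
\begin{equation}\label{press}
-\nu\Delta\bp^1+\nabla\widehat P^1=(\Id-\PP)\bg+\nu\bA\bp^1,\qquad-\nu\Delta\bp^2+\nabla\widehat P^2=\nu\bA\bp^2 .
\end{equation}
Then the first equation of \eqref{adj} holds with $\widehat P=\widehat P^1+\widehat P^2$. Normalize both pressures so that the corresponding tractions $\bt^1,\bt^2$ lie in $\Vb$. Taking $\bb=\bt^i$ in \eqref{green} and using (S1) and (S2), we get
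\[
\|\bt^1\|_{\LL^2(\Gamma)}\le C\big(\|\bg\|_{4/3}+\|\bA\bp^1\|_{4/3}\big),\qquad
\|\bt^2\|_{\LL^2(\Gamma)}\le C\|\bA^{1-\gamma}\bp^2\|\le C(T-t)^{\gamma-1}\|\bp_T\| .
\]
Both bounds belong to $L^{q'}(0,T)$, because $q'<\frac43$ and $\gamma>\frac1q$.
\end{proof}

\subsection{Optimality Condition Via the Adjoint System}
Let $M^*:\Vb\to\LL^2(\Gamma')$ be the adjoint of $M$.

\begin{theorem}\label{thm:opt}
Let Assumption \ref{ass} hold and let $4<q<\infty$. For all $\bh,\bk\in\cU$,
\begin{equation}\label{gradient}
\widetilde{\mathcal J}'(\bh)\bk=\int_{\Sigma'}(\alpha\bh-M^*\bt)\cdot\bk ,
\end{equation}
where $\bt$ is the traction in Theorem \ref{thm:adj}. If $\bh^*$ is a local minimizer of $\widetilde{\mathcal J}$ on the convex set $\Uad$, and $(\bp,\zeta,\widehat P)$ is the adjoint state for $\bh^*$, then
\begin{equation}\label{VI}
\int_{\Sigma'}\Big(\alpha\bh^*-M^*\big(\nu\partial_\bn\bp-\widehat P\bn\big)\Big)\cdot(\bh-\bh^*)\ge0\qquad\text{for all }\bh\in\Uad .
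\end{equation}
\end{theorem}

\begin{proof}
Insert the solution $(\bz,\chi)$ of \eqref{linabs} in \eqref{adjweak}. The left-hand side becomes
\[
\int_0^T\big(2(\nabla^s\bp)\bu-\zeta\nabla\varphi,\Lf\bk\big)\dd t .
\]
Since $\bw=\bz+\Lf\bk$, formulas \eqref{dJ} and \eqref{g} give
\begin{equation}\label{dJ2}
\widetilde{\mathcal J}'(\bh)\bk=\int_0^T(\bg,\Lf\bk)\dd t+(\bp_T,\PP\Lf\bk(T))+\alpha\int_{\Sigma'}\bh\cdot\bk .
\end{equation}
Put $\bff=\PP\Lf_0M\bk$ and let $\by_t+\nu\bA\by=\bff$, $\by(0)=0$, so that $\PP\Lf\bk=\nu\bA\by$. The integral that represents $\PP\Lf\bk(T)$ converges absolutely in $\Gd$, by the proof of Theorem \ref{thm:lift}. Therefore
\[
(\bp_T,\PP\Lf\bk(T))=\nu\int_0^T(\bA\bp^2,\bff)\dd t .
\]
Since $\by(0)=0$ and $\bp^1(T)=0$, we also have
\[
\int_0^T\big[(\bp^1_t,\bA\by)+(\bA\bp^1,\by_t)\big]\dd t=0 .
\]
To justify this, integrate by parts with $e^{-\varepsilon\bA}\by$ in place of $\by$ and let $\varepsilon\to0$, using $\by_t,\bA\by\in\LL^4(Q)$. Hence
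\[
\int_0^T(\bg,\PP\Lf\bk)\dd t=\nu\int_0^T(-\bp^1_t+\nu\bA\bp^1,\bA\by)\dd t=\nu\int_0^T(\bA\bp^1,\bff)\dd t .
\]
Recall that $(\Id-\PP)\Lf\bk=(\Id-\PP)\Lf_0M\bk$. By \eqref{press} and \eqref{green}, the first two terms of \eqref{dJ2} add up to
\[
\int_0^T\big((\Id-\PP)\bg+\nu\bA\bp,\Lf_0M\bk\big)\dd t=-\int_\Sigma\bt\cdot M\bk .
\]
This proves \eqref{gradient}. At a local minimizer on a convex set we have $\widetilde{\mathcal J}'(\bh^*)(\bh-\bh^*)\ge0$ for all $\bh\in\Uad$, which is \eqref{VI}.
\end{proof}

\begin{remark}\label{rem:old}
Suppose that $\Uad$ is also bounded in $H^1(0,T;\LL^2(\Gamma'))$, as is the case for bounded subsets of \eqref{oldspace}. Then $\bu(T)$ is defined, and
\[
\|\bu(T)-\bu_\Omega\|^2=\|\PP\bu(T)-\PP\bu_\Omega\|^2+\|(\Id-\PP)(\Lf_0M\bh(T)-\bu_\Omega)\|^2 .
\]
The last term is a continuous convex function of $\bh\in H^1(0,T;\LL^2(\Gamma'))$, hence weakly lower semicontinuous. So Theorem \ref{thm:exist} remains true for the cost of \cite{BBD2}, which contains the full terminal velocity. Theorem \ref{thm:opt} then gives \eqref{VI} with the additional term
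\[
\big((\Id-\PP)(\bu^*(T)-\bu_\Omega),\Lf_0M(\bh-\bh^*)(T)\big)
\]
on the left-hand side. This term vanishes if the boundary velocities are tangential.
\end{remark}

We end with the case of purely pointwise constraints.

\begin{corollary}\label{cor}
Let Assumption \ref{ass} hold, let $K\subset\R^2$ be nonempty, compact and convex, and let $\Uad$ be the set of all measurable $\bh:\Sigma'\to K$. Then $(\mathbf{OCP})$ has a solution. Let $\bh^*$ be any solution and $\bt=\nu\partial_\bn\bp-\widehat P\bn$ its adjoint traction. If $\alpha>0$, then
\[
\bh^*(x,t)=\operatorname{Proj}_K\Big(\frac1\alpha(M^*\bt)(x,t)\Big)\qquad\text{for a.e. }(x,t)\in\Sigma',
\]
where $\operatorname{Proj}_K$ is the Euclidean projection onto $K$. If $\alpha=0$, then $\bh^*(x,t)$ maximizes $\ba\mapsto(M^*\bt)(x,t)\cdot\ba$ over $K$ for a.e.\ $(x,t)\in\Sigma'$.
\end{corollary}

\begin{proof}
The set $\Uad$ is bounded, closed and convex in $\cU$, so Theorems \ref{thm:exist} and \ref{thm:opt} apply. In \eqref{VI} take $\bh=\ba$ on an arbitrary measurable subset of $\Sigma'$ and $\bh=\bh^*$ elsewhere, with $\ba$ in a countable dense subset of $K$. It follows that, almost everywhere, $(\alpha\bh^*-M^*\bt)\cdot(\ba-\bh^*)\ge0$ for all $\ba\in K$. This gives both assertions.
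\end{proof}

\begin{thebibliography}{99}

\bibitem{Abels} H. Abels, On a diffuse interface model for two-phase flows of viscous, incompressible fluids with matched densities, \emph{Arch. Ration. Mech. Anal.} 194 (2009), 463--506.

\bibitem{AGG} H. Abels, H. Garcke and A. Giorgini, Global regularity and asymptotic stabilization for the incompressible Navier--Stokes--Cahn--Hilliard model with unmatched densities, \emph{Math. Ann.} 389 (2024), 1267--1321.

\bibitem{ABL} A. Agresti, A. Blessing and E. Luongo, Global well-posedness of 2D Navier--Stokes with Dirichlet boundary fractional noise, arXiv:2407.03988.

\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed., Birkh\"auser, 2008.

\bibitem{BBD1} M. Bag, T. Biswas and S. Dharmatti, On the Cahn--Hilliard--Navier--Stokes equations with nonhomogeneous boundary, arXiv:2206.15040.

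\bibitem{BBD2} M. Bag, T. Biswas and S. Dharmatti, Optimal boundary control for the Cahn--Hilliard--Navier--Stokes equations, arXiv:2305.02501.

\bibitem{Boyer} F. Boyer, Mathematical study of multi-phase flow under shear through order parameter formulation, \emph{Asymptot. Anal.} 20 (1999), 175--212.

\bibitem{Brezis} H. Brezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, 1973.

\bibitem{CK} E. Casas and K. Kunisch, Well-posedness of evolutionary Navier--Stokes equations with forces of low regularity on two-dimensional domains, arXiv:2004.10456.

\bibitem{DG} S. Dharmatti and Greeshma K, Pointwise tracking optimal control problem for Cahn--Hilliard Navier--Stokes system, arXiv:2602.06447.

\bibitem{FGS} R. Farwig, G. P. Galdi and H. Sohr, A new class of weak solutions of the Navier--Stokes equations with nonhomogeneous data, \emph{J. Math. Fluid Mech.} 8 (2006), 423--444.

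\bibitem{FM} H. Fujita and H. Morimoto, On fractional powers of the Stokes operator, \emph{Proc. Japan Acad.} 46 (1970), 1141--1143.

\bibitem{FGH} A. V. Fursikov, M. D. Gunzburger and L. S. Hou, Boundary value problems and optimal boundary control for the Navier--Stokes system: the two-dimensional case, \emph{SIAM J. Control Optim.} 36 (1998), 852--894.

\bibitem{GS} Y. Giga and H. Sohr, Abstract $L^p$ estimates for the Cauchy problem with applications to the Navier--Stokes equations in exterior domains, \emph{J. Funct. Anal.} 102 (1991), 72--94.

\bibitem{GGM} A. Giorgini, M. Grasselli and A. Miranville, The Cahn--Hilliard--Oono equation with singular potential, \emph{Math. Models Methods Appl. Sci.} 27 (2017), 2485--2510.

\bibitem{GMT} A. Giorgini, A. Miranville and R. Temam, Uniqueness and regularity for the Navier--Stokes--Cahn--Hilliard system, \emph{SIAM J. Math. Anal.} 51 (2019), 2535--2574.

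\bibitem{HeWu} J. He and H. Wu, Global well-posedness of a Navier--Stokes--Cahn--Hilliard system with chemotaxis and singular potential in 2D, \emph{J. Differential Equations} 297 (2021), 47--80.

\bibitem{HW} M. Hinterm\"uller and D. Wegner, Optimal control of a semidiscrete Cahn--Hilliard--Navier--Stokes system, \emph{SIAM J. Control Optim.} 52 (2014), 747--772.

\bibitem{KV} K. Kunisch and B. Vexler, Constrained Dirichlet boundary control in $L^2$ for a class of evolution equations, \emph{SIAM J. Control Optim.} 46 (2007), 1726--1753.

\bibitem{LV} P.-L. Lions and C. Villani, R\'egularit\'e optimale de racines carr\'ees, \emph{C. R. Acad. Sci. Paris S\'er. I Math.} 321 (1995), 1537--1541.

\bibitem{MZ} A. Miranville and S. Zelik, Robust exponential attractors for Cahn--Hilliard type equations with singular potentials, \emph{Math. Methods Appl. Sci.} 27 (2004), 545--582.

\bibitem{Peralta} G. Peralta, Distributed optimal control of the 2D Cahn--Hilliard--Oberbeck--Boussinesq system for nonisothermal viscous two-phase flows, \emph{Appl. Math. Optim.} 84 (2021), S1219--S1279.

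\bibitem{Raymond} J.-P. Raymond, Stokes and Navier--Stokes equations with nonhomogeneous boundary conditions, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 24 (2007), 921--951.

\bibitem{Simon} J. Simon, Compact sets in the space $L^p(0,T;B)$, \emph{Ann. Mat. Pura Appl.} 146 (1987), 65--96.

\bibitem{Solonnikov} V. A. Solonnikov, Estimates for solutions of nonstationary Navier--Stokes equations, \emph{J. Soviet Math.} 8 (1977), 467--529.

\bibitem{Zhao} X. Zhao, Optimal distributed control of two-dimensional Navier--Stokes--Cahn--Hilliard system with chemotaxis and singular potential, \emph{Appl. Math. Optim.} 88 (2023).

\end{thebibliography}

\end{document}
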